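\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumerate,xcolor,framed,mdframed,hyperref}
\newtheorem{remark}{Remark}
\newtheorem{lemma}[remark]{Lemma}
\newtheorem{theorem}[remark]{Theorem}
\colorlet{shadecolor}{gray!10}
\newenvironment{myproof}[1][Proof]{\begin{shaded}\begin{proof}[#1]}{\end{proof}\end{shaded}}
\newcommand{\T}{^{\rm T}}
\newcommand{\opt}{^{\rm opt}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Optimal schedules and lower bounds for\\ split optimal policy iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split optimal policy iteration solves a coupled LQR problem by letting one of $n$ subsystems at a time respond optimally to the others. We determine how much can be gained by scheduling these updates freely. Let discrete time subsystems be coupled through the system matrix, with small strength $\eps$, along a connected graph that becomes bipartite after deleting $\tau$ vertices but no fewer. Starting from the decoupled optimum, each further power of $\eps$ in the error costs asymptotically $(n+\tau)/2$ updates in the worst case. An explicit periodic schedule achieves this. If the subsystems may have large dimension, no zero-respecting method does better; this class includes adaptive schedules, over-relaxation and Anderson acceleration. For any fixed dimensions and almost all data, no periodic schedule has a better local exponent. In continuous time, suppose that the input weight is block diagonal, the optimal closed loop is controllable from each subsystem, and at least two subsystems start non-optimally. Then cyclic sweeps have exact order $2^{n/(n-1)}$, and no schedule that keeps updating all subsystems has a higher order.
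\end{abstract}

\tableofcontents

\section{Introduction}

An optimal control problem for a network can be attacked one subsystem at a time. The feedbacks of all other subsystems are frozen, the remaining one is chosen optimally, and then another subsystem takes its turn. For linear-quadratic regulator (LQR) problems, Koltai~\cite{Kol14} analyzed this procedure under the name \emph{split optimal policy iteration}. With the $n$ subsystems visited cyclically, he obtained global convergence, a quadratic error estimate per sweep in continuous time, and a linear one in discrete time. He also argued that the linear rate should be small under weak coupling. These are upper bounds on the error, for one way of ordering the updates.

\smallskip
We ask how small the error can be made with $k$ updates. The answer is governed by the \emph{depth} $\ell_k$ of the schedule with respect to a graph on the subsystems. This is the largest $t$ such that every walk with $t$ vertices occurs as a subsequence of the first $k$ updates. We show that the least cost of one unit of depth is asymptotically $(n+\tau)/2$ updates, where $\tau$ is the least number of vertices meeting all odd cycles (Theorem~\ref{thm:depth}).

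\smallskip
Our main result concerns discrete time subsystems with bounded data, coupled through the system matrix with small strength $\eps$ along a connected graph of maximum degree $\Delta$. Started at the decoupled optimum, the iteration has error at most $(K\Delta\eps)^{\ell_k+1}$, where $K$ depends only on the bound on the data. There are problems, of dimension growing with $k$, on which every zero-respecting method has error at least $(\eps/4)^{\ell_k+1}$ (Theorem~\ref{thm:main}). So an optimal method, as far as the exponent is concerned, is the plain iteration with the subsystems of a minimum odd cycle transversal updated twice as often as the others. Cyclic sweeps can lose a factor arbitrarily close to two. For periodic schedules the exponent given by the depth is exact for almost all data of any fixed dimensions (Theorem~\ref{thm:generic}). We match the exponents of $\eps$, but not the constants in front of $\eps$.

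\smallskip
In continuous time the relevant graph is the complete one, and the depth enters doubly exponentially. Under the conditions given in the abstract, the number of correct digits is $\Theta(2^{\ell_k})$ (Theorem~\ref{thm:cont}). Hence cyclic sweeps have order $4$ for two subsystems and $2\sqrt2$ for three, while the order $2$ of~\cite{Kol14} is the best bound valid for all $n$. This result covers all such schedules, but not extrapolation.

\smallskip
The linearized discrete time iteration is a block Gauss--Seidel method. The same holds for the sequential policy iteration for LQ games of Handwerker et al.~\cite{HTG26}, who give local convergence criteria and show that the order of the players matters. The ordering of Gauss--Seidel sweeps is a classical subject~\cite{You54,Var59,GV90}, and our case $\tau=0$ corresponds to Young's theorem that a red-black sweep is worth two Jacobi steps. Expansions in the coupling strength go back to~\cite{KPCD69}, and recursions gaining $\eps^2$ per step for two subsystems appear in~\cite{GPS90}. We know of no earlier lower bound for the split iteration, and of no earlier appearance of the constant $(n+\tau)/2$.

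\smallskip
Several tools are borrowed. Spatial decay of Riccati solutions is well known~\cite{MJ08,SLQ22}; we need a version that holds for all iterates and prove it by the classical method of majorants. The hard problems consist of Nesterov's tridiagonal chains~\cite{Nes04}, which have been used against coordinate methods in~\cite{LS13,HFY18}. The notion of a zero-respecting method comes from~\cite{CDHS20}. Embedding paths as subsequences is familiar from the Bellman--Ford algorithm~\cite{Epp23}, and orders of convergence of single-step methods were computed from error recursions in~\cite{AH74}.

\smallskip
Frames mark the main results, and shading marks the proofs.

\section{LQR problems: notation}

Let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m\times r}$ form a stabilizable pair, and let $Q,R$ be symmetric positive definite. The cost of a stabilizing feedback $u=Fx$ from the initial state $x$ is $x\T Px$, and we call $P$ the \emph{value matrix} of $F$. We write
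\[
E=F-F\opt,\qquad X=P-P\opt\succeq0
\]
for the deviations from the optimum, and $\|\cdot\|$ for the spectral norm. The facts in this section are standard~\cite{LR95}.

\subsection{Continuous time}

The system is $\dot x=Ax+Bu$ and the cost is $\int_0^\infty (x\T Qx+u\T Ru)\,dt$. The value matrix solves
\begin{equation}\label{eq:lyapC}
(A+BF)\T P+P(A+BF)+Q+F\T RF=0 .
\end{equation}
Substituting $F=-R^{-1}B\T P$ gives the Riccati equation. Its only positive definite solution is $P\opt$, and $F\opt=-R^{-1}B\T P\opt$. Completing the square yields
\begin{equation}\label{eq:diffC}
X=\int_0^\infty e^{(A+BF)\T t}\,E\T RE\,e^{(A+BF)t}\,dt .
\end{equation}

\subsection{Discrete time}

The system is $x^+=Ax+Bu$ and the cost is $\sum_{t\ge0}(x\T Qx+u\T Ru)$. The value matrix solves
\begin{equation}\label{eq:lyapD}
P=Q+F\T RF+(A+BF)\T P(A+BF),
\end{equation}
and a stabilizing $F$ is optimal exactly when $RF+B\T P(A+BF)=0$. With $H=R+B\T P\opt B$ we have
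\begin{equation}\label{eq:diffD}
X=E\T HE+(A+BF)\T X(A+BF).
\end{equation}

\section{Split optimal policy iteration with arbitrary schedules}

\subsection{Updates and their depth}

The input is divided among $n\ge2$ subsystems, and $R$ is block diagonal with blocks $R_i$. Let $\Pi_i$ be the block column of the identity that belongs to subsystem $i$. Put $B_i=B\Pi_i$, $F_i=\Pi_i\T F$ and $E_i=\Pi_i\T E$.

The \emph{update} $g^i$ freezes the rows $F_j$, $j\ne i$, and replaces $F_i$ by the optimal feedback of the resulting LQR problem. If $F$ is stabilizing, so is $g^i(F)$, and it has the smallest value matrix among all stabilizing feedbacks with those frozen rows. A stabilizing $F$ with value matrix $P$ is the result of an update of $i$ exactly when
\begin{align}
\Pi_i\T(RF+B\T P)&=0&&\text{(continuous time)},\label{eq:statC}\\
\Pi_i\T\big(RF+B\T P(A+BF)\big)&=0&&\text{(discrete time)}.\label{eq:statD}
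\end{align}
A \emph{schedule} is a sequence $s_1,s_2,\ldots$ in $\{1,\ldots,n\}$, and the iteration is $F^k=g^{s_k}(F^{k-1})$. Statements about all schedules apply to the realized sequence of any adaptive or random rule.

Let $\Gamma$ be a connected simple graph on $\{1,\ldots,n\}$, with adjacency relation $\sim$ and distance $d$. A \emph{walk} is a sequence $v_1\sim v_2\sim\dots\sim v_t$, with repetitions allowed. The \emph{height} $h_i^k$ is the largest $t\ge0$ such that every walk with $t$ vertices that ends in $i$ is a subsequence of $s_1,\ldots,s_k$. Every walk can be extended backwards, so the property then holds for all smaller $t$. The \emph{depth} is $\ell_k=\min_i h_i^k$.

\begin{lemma}\label{lem:height}
We have $h^0=0$. Step $k$ changes only the height of $i=s_k$, and
\begin{equation}\label{eq:height}
h_i^k=1+\min_{j\sim i}h_j^{k-1}.
\end{equation}
This height increases by $0$, $1$ or $2$. Moreover $|h_i^k-h_j^k|\le d(i,j)$ for all $i,j,k$.
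\end{lemma}
\begin{myproof}
A walk ending elsewhere cannot use the letter $s_k$. A walk $v_1,\ldots,v_t$ with $v_t=i$ is a subsequence of $s_1,\ldots,s_k$ exactly when $v_1,\ldots,v_{t-1}$ is a subsequence of $s_1,\ldots,s_{k-1}$. This gives~\eqref{eq:height}.

Suppose that adjacent heights differ by at most one before step $k$. Then the minimum in~\eqref{eq:height} differs from $h_i^{k-1}$ by at most one, so the increase is $0$, $1$ or $2$. For $j\sim i$ we get $h_j^{k-1}-1\le h_i^{k-1}\le h_i^k\le h_j^{k-1}+1$, which completes the induction.
\end{myproof}

\subsection{Complete graph}

Put $\sigma_n=1+\frac12+\dots+\frac1{n-1}$.

\begin{lemma}\label{lem:complete}
If $\Gamma$ is complete, then $\ell_k\le\lfloor (k-1)/(n-1)\rfloor$ for $k\ge1$, with equality for cyclic sweeps. If the $s_k$ are independent and uniform, then $\ell_k/k\to1/(n\sigma_n)$ almost surely.
\end{lemma}
\begin{myproof}
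The depth becomes $1$ when all indices have appeared. When an update of $i$ raises the depth to $t$, Lemma~\ref{lem:height} shows that $i$ now has height $t+1$ and all other vertices have height $t$. So the next rise occurs as soon as each of the other $n-1$ indices has appeared again. This takes at least $n-1$ steps, and exactly $n-1$ for cyclic sweeps. In the random case these waiting times are independent and identically distributed with mean $n\sigma_n$, and the law of large numbers applies.
\end{myproof}

\subsection{Arbitrary graph}

Let $\mathcal Z$ be a smallest set of vertices whose removal leaves a bipartite graph, and let $\tau=|\mathcal Z|$. Let $\mathcal U,\mathcal V$ be the two sides of what remains. The \emph{transversal schedule} repeats the period
\[
\mathcal U,\ \mathcal Z,\ \mathcal V,\ \mathcal Z ,
\]
where each set is listed in any fixed order. The period has length $n+\tau$.

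\medskip
\begin{mdframed}
\begin{theorem}[Maximal depth]\label{thm:depth}
Every schedule satisfies $\ell_k\le2\lfloor k/(n+\tau)\rfloor+1$. The transversal schedule satisfies $\ell_k\ge2\lfloor k/(n+\tau)\rfloor-1$.
\end{theorem}
\end{mdframed}

\begin{myproof}
For $1\le t\le\ell_k$, let $S_t$ be the set of vertices whose height never equals $t$ during the first $k$ steps. By Lemma~\ref{lem:height}, a vertex $i\in S_t$ jumps from $t-1$ to $t+1$ in some step. At that moment its neighbors have height at least $t$ by~\eqref{eq:height}, and at most $t$ because adjacent heights differ by at most one. Hence no neighbor of $i$ lies in $S_t$, and $i\notin S_{t+1}$.

Thus $S_t$ and $S_{t+1}$ are disjoint independent sets. Their union induces a bipartite graph, so $|S_t|+|S_{t+1}|\le n-\tau$. For each $i\notin S_t$ there is a step in which the height of $i$ becomes $t$, and different pairs $(i,t)$ give different steps. Therefore
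\[
k\ge\sum_{t=1}^{\ell_k}(n-|S_t|)\ge\lfloor\ell_k/2\rfloor\,(n+\tau),
\]
which is the first claim.

For the second, we show that after $N$ periods the heights are at least $2N-1$ on $\mathcal U$ and at least $2N$ on $\mathcal V\cup\mathcal Z$. This holds for $N=0$. In the next period we apply~\eqref{eq:height} four times. The set $\mathcal U$ is independent, so its heights reach $2N+1$. All heights are now at least $2N$, so those on $\mathcal Z$ reach $2N+1$. The set $\mathcal V$ is independent, so its heights reach $2N+2$. Finally, those on $\mathcal Z$ reach $2N+2$.
\end{myproof}

\section{Convergence: continuous time systems}

In this section $A$, $B$ and $Q$ need no block structure, and depth refers to the \emph{complete} graph. The \emph{order per $n$ updates} of a convergent sequence is $\limsup_k\big(\log(1/\|E^k\|)\big)^{n/k}$.

\medskip
\begin{mdframed}
\begin{theorem}[Exact order]\label{thm:cont}
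Let $(A+BF\opt,B_i)$ be controllable for every $i$. Let $F^0$ be stabilizing, with at least two non-optimal block rows, and let every index occur infinitely often in the schedule. Then $F^k\to F\opt$ and
\[
\log\frac1{\|F^k-F\opt\|}=\Theta\big(2^{\ell_k}\big)\qquad(k\to\infty),
\]
with constants depending on the problem, on $F^0$ and on the schedule. In particular, the order per $n$ updates is
\begin{enumerate}[(i)]
\item at most $2^{n/(n-1)}$ for every such schedule;
\item equal to $2^{n/(n-1)}$ for cyclic sweeps;
\item almost surely equal to $2^{1/\sigma_n}$ for independent uniform choices.
\end{enumerate}
\end{theorem}
\end{mdframed}

\medskip
The proof rests on the fact that an update can neither annihilate an error nor do better than square it. We assume the controllability condition throughout.

\begin{lemma}\label{lem:square}
Let $F$ be stabilizing, let $F'=g^i(F)$ have error $E'$, and put $\mu=\max_{j\ne i}\|E_j\|$.
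\begin{enumerate}[(i)]
\item If $\mu>0$, then $E_i'\ne0$.
\item There are $0<c\le C$ such that $c\mu^2\le\|E'_i\|\le C\mu^2$ whenever $\|E\|$ is sufficiently small.
\end{enumerate}
\end{lemma}
\begin{myproof}
Let $X'$ belong to $F'$, and let $G$ be the controllability Gramian of $(A+BF',B_i)$. By~\eqref{eq:statC} we have $R_iE_i'=-B_i\T X'$. Together with~\eqref{eq:diffC} this gives
\begin{equation}\label{eq:trace}
-\tr(R_iE'_iB_i)=\tr(B_i\T X'B_i)=\tr({E'}\T RE'G).
\end{equation}

(i) If $E_i'=0$, then~\eqref{eq:trace} forces $E'e^{(A+BF')t}B_i=0$ for all $t\ge0$. With $A_*=A+BF\opt$, this means $E'(A_*+BE')^pB_i=0$ for all integers $p\ge0$. Induction on $p$ gives $(A_*+BE')^pB_i=A_*^pB_i$, so $E'A_*^pB_i=0$. Controllability yields $E'=0$, and hence $\mu=0$.

(ii) Subsystem $i$ could have chosen the row $F_i\opt$. For small $\|E\|$ this choice is stabilizing, and by~\eqref{eq:diffC} its value matrix is $P\opt+O(\mu^2)$. Hence $\|X'\|=O(\mu^2)$, which gives the upper bound. In particular $F'$ is close to $F\opt$. The Gramian is continuous in $F'$ and positive definite at $F\opt$, so the right side of~\eqref{eq:trace} is at least a positive constant times $\mu^2$. The left side is at most a constant times $\|E_i'\|$.
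\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:cont}]
Convergence follows by the argument of~\cite{Kol14}. The value matrices decrease to some $\bar P\succeq P\opt$. Every row is updated infinitely often, so~\eqref{eq:statC} gives $F^k\to-R^{-1}B\T\bar P$. The limit of~\eqref{eq:lyapC} is the Riccati equation for $\bar P$. Thus $\bar P=P\opt$ and $F^k\to F\opt$.

By Lemma~\ref{lem:square}(i) and induction, every $E^k$ has at least two nonzero block rows, and every updated row is nonzero. Choose $k_0$ so that, from step $k_0$ on, all rows are nonzero, Lemma~\ref{lem:square}(ii) applies, and $C\|E^k\|\le\frac12$. Put $\alpha=c\min_j\|E_j^{k_0}\|\in(0,\frac12]$, and let $\tilde h^k$ be the heights of the schedule $s_{k_0+1},\ldots,s_k$. Lemma~\ref{lem:square}(ii) and~\eqref{eq:height} give, by induction on $k\ge k_0$,
\[
c\|E_j^k\|\ge\alpha^{2^{\tilde h_j^k}},\qquad C\|E_j^k\|\le2^{-2^{\tilde h_j^k}}\qquad\text{for all }j .
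\]
The recursion~\eqref{eq:height} is monotone and commutes with adding constants. Since $0\le h_j^{k_0}\le k_0$, it follows that $\tilde h_j^k\le h_j^k\le\tilde h_j^k+k_0$. This proves the main estimate, and (i)--(iii) follow from Lemma~\ref{lem:complete}.
\end{myproof}

\begin{remark}[Sparse coupling does not help]\rm
Some hypothesis is needed, since a decoupled problem with a decoupled initial guess is solved in one sweep. But the controllability condition can hold under arbitrarily weak coupling along any tree. Let $W$ be the adjacency matrix of the tree, $B=Q=R=I$ and $A=\operatorname{diag}(1,\ldots,n)+\eps W$. Then $A+BF\opt=-(A^2+I)^{1/2}$ has simple eigenvalues for small $\eps>0$. Entry $j$ of the eigenvector near the $i$th unit vector has leading term $\eps^{d(i,j)}\prod_v(i-v)^{-1}$, where $v\neq i$ runs over the path from $i$ to $j$. No eigenvector has a zero entry, so the Hautus test gives controllability from every input.
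\end{remark}

\section{Convergence: discrete time systems}

Now the state is divided among the subsystems too, and each subsystem has at least one state and one input. Let $\Gamma$ be a connected graph with adjacency matrix $W$ and maximum degree $\Delta$; depth refers to $\Gamma$. We consider
\[
A=A_0+\eps A_1,\qquad\eps>0 .
\]
Here $A_0,B,Q,R$ are block diagonal, $(A_0,B)$ is stabilizable, and block $(i,j)$ of $A_1$ vanishes unless $i\sim j$. We call $(A_0,A_1,B,Q,R)$ the \emph{data}. Let $F^0$ and $P_0$ be the optimal feedback and value matrix for $\eps=0$; both are block diagonal. The data are \emph{$M$-bounded} if all blocks of $A_0,A_1,B,Q^{-1},R,R^{-1},P_0$ have norm at most $M$. Errors are measured by $\|E\|_\infty=\max_i\sum_j\|E_{ij}\|$.

Our lower bound applies to a class much wider than the iteration itself. In step $k$, a \emph{method} chooses an index $s_k$ and a feedback matrix, and receives row $s_k$ of the image of that matrix under $g^{s_k}$. After the last step it outputs a feedback matrix. The method is \emph{zero-respecting} if each matrix that it submits or outputs is nonzero only at entries where $F^0$ or an earlier answer was nonzero. Otherwise its choices are arbitrary, and they may depend on the data. The class contains every method that forms its rows as linear combinations of earlier rows of the same subsystem. Examples are over-relaxation, simultaneous updates, averaging as in fictitious play, momentum and Anderson acceleration.

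\medskip
\begin{mdframed}
\begin{theorem}[Worst-case cost]\label{thm:main}
For each $M\ge2$ there is $K\ge1$, depending only on $M$, such that the following hold.
\begin{enumerate}[(i)]
\item For $M$-bounded data and $K\Delta\eps\le1$, the iteration started at $F^0$ is well defined for every schedule, and
\[
\|F^k-F\opt\|_\infty\le(K\Delta\eps)^{\ell_k+1}.
\]
\item For every $\Gamma$ and $k$ there are $2$-bounded data, with dimensions depending on $\Gamma$ and $k$, such that for all $\eps\le1$ the output $F$ of every zero-respecting method with $k$ steps satisfies
\[
\|F-F\opt\|_\infty\ge(\eps/4)^{\ell_k+1}.
\]
Here $\ell_k$ is the depth of the schedule that the method used.
\item Let $K\Delta\eps<1$ and $0<\delta<1$. Let $k(\delta)$ be the least number of steps with which a zero-respecting method guarantees error at most $\delta$ for all $M$-bounded data on $\Gamma$. Then
\[
\frac{\log(1/\delta)}{2\log(4/\eps)}-1\ \le\ \frac{k(\delta)}{n+\tau}\ \le\ \frac{\log(1/\delta)}{2\log(1/(K\Delta\eps))}+1 ,
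\]
and the iteration with the transversal schedule achieves the upper bound.
\end{enumerate}
\end{theorem}
\end{mdframed}

\medskip
The difficulty in (i) is that $P\opt$ is dense and the updates are nonlinear, so errors do not travel only along edges. We show that these effects are no faster than travel along walks. For $0<\theta\le1$ define
\[
\Omega=\sum_{t\ge0}\frac{(\theta W/\Delta)^t}{(t+1)^2},\qquad |Z|=\max_{i,j}\frac{\|Z_{ij}\|}{\Omega_{ij}},\qquad\eta=\frac{\Delta\eps}{\theta},
\]
where $Z$ is any $n\times n$ block matrix. We have $\sum_{p=0}^t(p+1)^{-2}(t-p+1)^{-2}\le16(t+1)^{-2}$, so $\Omega^2\le16\,\Omega$ entrywise. Also $(W^t)_{ij}=0$ for $t<d(i,j)$, and the row sums of $W/\Delta$ are at most one. Hence
\begin{equation}\label{eq:norms}
|ZZ'|\le16|Z||Z'|,\qquad|Z\T|=|Z|,\qquad\sum_j\Omega_{ij}\theta^{-d(i,j)}\le2 .
\end{equation}
In particular $\|Z\|\le2|Z|$ and $\|Z\|_\infty\le2|Z|$. Further, $|\eps A_1|\le4M\eta$, and $|Z|\le\|Z\|$ for block diagonal $Z$.

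Put $\Phi=A_0+BF^0$, $H_0=R+B\T P_0B$ and $\mathcal L(Z)=Z-\Phi\T Z\Phi$. The matrices $F^0,\Phi,H_0,H_0^{-1}$ are block diagonal and bounded in terms of $M$. Since $\sum_t(\Phi\T)^tQ\Phi^t\preceq P_0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:stein}
\|(\mathcal L^{-1}Z)_{ij}\|=\Big\|\sum_{t\ge0}(\Phi_{ii}\T)^tZ_{ij}\Phi_{jj}^t\Big\|\le M^2\|Z_{ij}\| .
\end{equation}
In the next two lemmas, ``small'' and all constants depend only on $M$.

\begin{lemma}\label{lem:ball}
There is $K_1$ such that for small $\eta$ the set $\mathcal B=\{F:|F-F^0|\le2K_1\eta\}$ consists of stabilizing feedbacks, contains $F\opt$, and is mapped into itself by every $g^i$. Moreover $|P\opt-P_0|\le2K_1\eta$.
\end{lemma}
\begin{myproof}
Write $P=P_0+Y$, $F=F^0+D$ and $\Xi=\eps A_1+BD$, so that $A+BF=\Phi+\Xi$. Using $RF^0+B\T P_0\Phi=0$, equation~\eqref{eq:lyapD} becomes $Y=\mathcal L^{-1}(N)$, where
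\[
N=\eps(\Phi\T P_0A_1+A_1\T P_0\Phi)+D\T RD+\Xi\T P_0\Xi+\Phi\T Y\Xi+\Xi\T Y\Phi+\Xi\T Y\Xi .
\]
Given this, equation~\eqref{eq:statD} becomes
\[
D_i=-\Pi_i\T H_0^{-1}B\T\big(\eps P_0A_1+\mathcal L^{-1}(N)\Phi+Y\Xi\big).
\]
We regard these as a fixed point problem for a symmetric $Y$ and either one row $D_i$, with the other rows prescribed, or all rows of $D$.

After expansion, every term on the right contains $\eps A_1$ or at least two factors from $Y,D,D\T$. Let $\eta\le1$. By~\eqref{eq:norms} and~\eqref{eq:stein}, on the ball $|Y|,|D|\le a\le1$ the right sides have norm at most $K_1(\eta+a^2)$ and Lipschitz constant at most $K_1(\eta+a)$, for a suitable $K_1$. For $a=2K_1\eta$ and small $\eta$, they define a contraction of the ball into itself, provided that the prescribed rows obey the same bound $a$.

On this ball $\|\Xi\|=O(\eta)$. Since $P_0-\Phi\T P_0\Phi\succeq I/M$, we get $P_0-(\Phi+\Xi)\T P_0(\Phi+\Xi)\succ0$, so $A+BF$ is stable. The fixed point is therefore the update $g^i$ with its value matrix in the first case, and the optimum in the second.
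\end{myproof}

Let $h\in\mathbb Z^n$ satisfy $|h_i-h_j|\le d(i,j)$, and define
\[
[Z]_h=\max_i\ \theta^{-h_i}\sum_j\|Z_{ij}\| .
\]
From $\theta^{h_j}\le\theta^{h_i-d(i,j)}$, \eqref{eq:norms} and~\eqref{eq:stein} we obtain
\begin{equation}\label{eq:module}
[Z'Z]_h\le2|Z'|\,[Z]_h,\qquad[ZZ']_h\le2|Z'|\,[Z]_h,\qquad[\mathcal L^{-1}Z]_h\le M^2[Z]_h .
\end{equation}

\begin{lemma}\label{lem:row}
Let $\eta$ be small, and let $F\in\mathcal B$ be the result of an update of $i$. Then, for every such $h$, the maximum defining $[E]_h$ is attained at a row other than $i$. The same holds for every matrix $E$ with $\Pi_i\T HE=0$.
\end{lemma}
\begin{myproof}
By Lemma~\ref{lem:ball}, $|E|$, $|\Xi|$ and $|H-H_0|$ are $O(\eta)$. Equation~\eqref{eq:diffD} reads
\[
\mathcal L(X)=(E\T H)E+\Phi\T X\Xi+\Xi\T X\Phi+\Xi\T X\Xi .
\]
So~\eqref{eq:module} gives $[X]_h\le O(\eta)([E]_h+[X]_h)$, and hence $[X]_h\le O(\eta)[E]_h$. Subtracting the optimality condition for $F\opt$ from~\eqref{eq:statD} gives
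\begin{equation}\label{eq:statE}
\Pi_i\T\big(HE+B\T X(\Phi+\Xi)\big)=0 .
\end{equation}
As $H_0$ is block diagonal, $E_i=-\Pi_i\T H_0^{-1}\big((H-H_0)E+B\T X(\Phi+\Xi)\big)$. By~\eqref{eq:module},
\[
\theta^{-h_i}\sum_j\|E_{ij}\|\le O(\eta)[E]_h\le\tfrac12[E]_h ,
\]
which proves the first claim. For the second, omit the term containing $X$.
\end{myproof}

\begin{myproof}[Proof of Theorem~\ref{thm:main}]
(i) Choose $K\ge\max(1,4K_1)$ so large that both lemmas hold for $\eta\le1/K$. Lemma~\ref{lem:ball} with $\theta=1$ gives $\|E^0\|_\infty\le4K_1\Delta\eps\le K\Delta\eps$.

Now take $\theta=K\Delta\eps$, so that $\eta=1/K$. All iterates lie in $\mathcal B$. By Lemma~\ref{lem:height}, we may use $h=h^k$ in Lemma~\ref{lem:row}. Outside row $s_k$, neither the error nor the height changes in step $k$. Therefore
\[
[E^k]_{h^k}\le[E^{k-1}]_{h^{k-1}}\le\dots\le[E^0]_{h^0}=\|E^0\|_\infty\le\theta ,
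\]
and $\|E^k\|_\infty\le\theta^{\ell_k+1}$.

\smallskip
(ii) \emph{The problem.} Let $L=k+1$. For every walk $v_0,v_1,\ldots,v_L$ in $\Gamma$ we introduce a separate \emph{chain}. It has scalar states $w,y_0,\ldots,y_L,z_1,\ldots,z_L$, inputs $u_1,\ldots,u_L$, and dynamics
\[
w^+=0,\qquad y_0^+=w,\qquad y_a^+=u_a,\qquad z_a^+=y_a-\eps y_{a-1}\qquad(1\le a\le L).
\]
Variables with index $a$ belong to subsystem $v_a$, and $w$ belongs to $v_0$. The problem is the direct sum of all chains, with $Q=R=I$. It has the required block structure, and $\|A_0\|=\|A_1\|=\|B\|=1$. For $\eps=0$ the optimal feedback is $F^0=0$, and $P_0$ is diagonal with entries $1$ and $2$. So the data are $2$-bounded.

\emph{The updates.} Write $u_0=w$. Up to terms that depend only on the initial state, the cost of a chain is
\[
\sum_{t\ge0}\sum_{a=1}^L\Big(2u_a(t)^2+\big(u_a(t)-\eps u_{a-1}(t)\big)^2\Big).
\]
The inputs do not influence $w$. Consider feedbacks of the form $u_a=f_aw$ in each chain; they are all stabilizing, since the closed loop is nilpotent. The best response of subsystem $i$ to such a feedback can be found separately for each chain and each time. Consecutive indices belong to different subsystems, so the response has the same form, with
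\begin{equation}\label{eq:chain}
f_a=\frac{\eps\,(f_{a-1}+f_{a+1})}{\beta_a}\qquad\text{whenever }v_a=i .
\end{equation}
Here $f_0=1$, $f_{L+1}=0$, $\beta_a=3+\eps^2$ for $a<L$, and $\beta_L=3$. By induction, a zero-respecting method only ever submits or outputs feedbacks of this form.

The optimal coefficients $f_a\opt$ satisfy~\eqref{eq:chain} for all $a$. Since $2\eps<\beta_a$, the Neumann series of this linear system converges and shows that they are nonnegative. Hence $f_a\opt\ge(\eps/4)f_{a-1}\opt$, and $f_a\opt\ge(\eps/4)^a$.

\emph{The bound.} For a given chain, let $b$ be the largest index for which a nonzero $f_b$ has been received, with $b=0$ initially. By~\eqref{eq:chain}, a step can increase $b$ by at most one, and only if it updates $v_{b+1}$. So $v_1,\ldots,v_b$ is always a subsequence of the schedule.

By the definition of depth, some walk $v_1,\ldots,v_{\ell_k+1}$ is not a subsequence of $s_1,\ldots,s_k$. Since $\ell_k\le k$, it extends to a walk $v_0,\ldots,v_L$. In the corresponding chain, the output has $f_{\ell_k+1}=0$, whereas $f\opt_{\ell_k+1}\ge(\eps/4)^{\ell_k+1}$.

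\smallskip
(iii) By (i) and Theorem~\ref{thm:depth}, $N$ periods of the transversal schedule give error at most $(K\Delta\eps)^{2N}$. By (ii) and Theorem~\ref{thm:depth}, no zero-respecting method with $k$ steps guarantees an error below $(\eps/4)^{2k/(n+\tau)+2}$. Taking logarithms gives both inequalities.
\end{myproof}

\medskip
The problems in (ii) are large and special, and they are stabilizable without being controllable. For the iteration itself, the same exponent is in fact typical, even for scalar subsystems.

Consider a schedule of period $p$ that contains every index. Let $\varrho(\eps)$ be the spectral radius of the derivative of $g^{s_p}\circ\dots\circ g^{s_1}$ at $F\opt$. When $\varrho(\eps)<1$, it is the worst-case local root-convergence factor per period~\cite[10.1.4]{OR70}.

\medskip
\begin{mdframed}
\begin{theorem}[Exact local rate]\label{thm:generic}
Fix $\Gamma$ and the state and input dimensions of the subsystems. For Lebesgue almost all data, and every periodic schedule containing all indices,
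\[
\varrho(\eps)=\Theta(\eps^\gamma)\quad(\eps\to0),\qquad\text{where}\quad\gamma=\lim_{N\to\infty}\frac{\ell_{Np}}N .
\]
The upper bound holds for all data. The largest possible exponent per update is $\gamma/p=2/(n+\tau)$, and the transversal schedule attains it.
\end{theorem}
\end{mdframed}

\begin{myproof}
We use that the stabilizing solution of the Riccati equation is analytic in its coefficients~\cite{Del84}. By~\eqref{eq:diffD} and~\eqref{eq:statE}, the derivative of $g^i$ at $F\opt$ is left multiplication by
\[
T_i=I-\Pi_iH_{ii}^{-1}\Pi_i\T H ,
\]
whose $i$th block row was computed in~\cite[Theorem~10]{Kol14}. That row has blocks $J_{ij}=-H_{ii}^{-1}H_{ij}$ for $j\ne i$ and a zero diagonal block. The other rows are those of the identity. So $\varrho$ is the spectral radius of $T=T_{s_p}\cdots T_{s_1}$.

\emph{Histories.} Call $v_0,\ldots,v_k$ a \emph{history} if, for each $t\ge1$, we have $v_t\ne v_{t-1}$ exactly when $v_t=s_t$. Such a $t$ is a \emph{jump}. The \emph{length} of the history is $\sum_td(v_t,v_{t-1})$. Block $(i,j)$ of $T_{s_k}\cdots T_{s_1}$ is the sum, over all histories from $j$ to $i$, of the ordered product of the matrices $J_{v_tv_{t-1}}$ at the jumps.

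By Lemma~\ref{lem:height}, $\min_{j\ne i}(d(i,j)+h_j^k)=1+\min_{j\sim i}h_j^k$. Induction therefore shows that $h_i^k$ is the least length of a history $v_0,\ldots,v_k$ ending in $i$.

Form a directed multigraph with one arc for each history over one period, weighted by its length. Then $\ell_{Np}$ is the least weight of a directed walk with $N$ arcs. Removing cycles from such walks shows that $\gamma$ exists and equals the least mean weight of a cycle. Fix a cycle with $q$ arcs and weight $q\gamma$. Every closed history over $q$ periods has length at least $q\gamma$, and at least one has exactly this length.

\emph{Upper bound.} Any given data are $M$-bounded for some $M$. Since $\Pi_i\T HT_i=0$, the second part of Lemma~\ref{lem:row} gives $\|T^NE\|_\infty\le(K\Delta\eps)^{\ell_{Np}}\|E\|_\infty$, as in the proof of Theorem~\ref{thm:main}(i). Hence $\varrho\le(K\Delta\eps)^\gamma$.

\emph{Lower bound.} Lemma~\ref{lem:ball} with $\theta=K\Delta\eps$ and~\eqref{eq:norms} show that $P_{ij}\opt$ and $J_{ij}$ are $O(\eps^{d(i,j)})$. Thus
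\[
\tr T^q=\kappa\,\eps^{q\gamma}+O(\eps^{q\gamma+1}),
\]
where $\kappa$ is an analytic function of the data. Only closed histories of length $q\gamma$ contribute to $\kappa$. If $\kappa\ne0$, then $\varrho^q\ge|\tr T^q|/r$ gives the lower bound.

The set of admissible data is open. It is also connected: move $A_0$ linearly to the stable matrix $A_0+BF^0$, then scale it to zero, and note that the data with $A_0=0$ form a convex set. So the zeros of $\kappa$ form a null set, unless $\kappa$ vanishes identically.

To exclude this, let $e_1$ denote the first unit vector of the appropriate size. Take $Q=R=I$, $A_0=\frac12I$, $B_{ii}=b\,e_1e_1\T$, and $(A_1)_{ij}=e_1e_1\T$ for $i\sim j$. If $\pi_{ij}$ is the top left entry of $P_{ij}\opt$, then
\[
J_{ij}=-\frac{b^2\pi_{ij}}{1+b^2\pi_{ii}}\,e_1e_1\T .
\]
For $b=0$ we have $(\pi_{ij})=\sum_{t\ge0}(\frac12I+\eps W)^{2t}$, so the coefficient of $\eps^{d(i,j)}$ in $\pi_{ij}$ is positive. Every closed history has a jump, because every index is updated. Hence a contributing history with $\nu$ jumps adds $(-b^2)^\nu(c+O(b))$ to $\kappa$, with some $c>0$. The terms with the smallest $\nu$ have the same sign, so $\kappa\ne0$ for small $b\ne0$.

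There are only countably many periodic schedules, so one null set serves for all of them. The last assertion follows from Theorem~\ref{thm:depth}.
\end{myproof}

\begin{remark}[The price of sweeping]\rm
Each sweep raises the depth by at least one, so cyclic sweeps lose at most a factor two in the exponent per update. This factor is sharp. Let $\Gamma$ be a clique on $\omega\ge3$ vertices with a path attached, so that $\tau=\omega-2$. Lemma~\ref{lem:complete}, applied to the updates within the clique, gives $\ell_{Nn}\le N\omega/(\omega-1)$ for every order of the sweep. Sweeps thus need at least $n(\omega-1)/\omega$ updates per power of $\eps$, compared with $(n+\omega-2)/2$. The ratio tends to $2$ if $\omega\to\infty$ and $\omega/n\to0$.

Computing $\tau$ is NP-hard~\cite{LY80}. However, the second half of the proof of Theorem~\ref{thm:depth} works for any set $\mathcal Z$ meeting all odd cycles, and gives $(n+|\mathcal Z|)/2$ updates per power of $\eps$.
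\end{remark}

\begin{remark}[One problem for all schedules]\rm
For the iteration itself, a single small problem defeats all schedules, periodic or not, for all $k$. Give subsystem $i$ one input $u_i$ and states $y_i$ and $z_{ij}$, $j\sim i$. Give subsystem $1$ a further state $w$. Let $Q=R=I$ and
\[
w^+=0,\qquad y_i^+=u_i,\qquad z_{ij}^+=y_i-\eps y_j .
\]
Then $F\opt=0$. As in the derivation of~\eqref{eq:chain}, feedbacks $u_i=f_iw$ are updated by
\[
f_i=\frac{2\eps\sum_{j\sim i}f_j}{2+(1+\eps^2)\deg i}.
\]
Start from $f_i=1$ for all $i$, and let $\eps\le1$. By~\eqref{eq:height} we get $f_i^k\ge(\eps/(\Delta+1))^{h_i^k}$, so the error after $k$ updates is at least $(\eps/(\Delta+1))^{\ell_k}$.
\end{remark}

\begin{remark}[Scope]\rm
Theorem~\ref{thm:main}(ii) needs some restriction on the method. A centralized step that recomputes all rows from the value matrix, as in Hewer's iteration~\cite{Hew71}, converges quadratically. Our bound describes what can be achieved when new entries of the feedback come only from the responses of single subsystems.
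\end{remark}

\end{document}
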